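# Lifted Weiszfeld Weights for Robust Federated Learning: The Price of Projection Is Θ(1/k)

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Dimensionality Reduction (PDR) computes reliability weights from $k$-dimensional sketches of $M$ client updates and applies them to the original updates. Its analysis needs a subspace embedding, and hence $k=\Omega(M/\epsilon^2)$. We ask what the lifted weights compute when the sketch is far too small to preserve the geometry of the updates. For the geometric median, the Huber aggregator, and every other convex aggregator with nonincreasing weights, a Gaussian sketch with $k\ge3$ gives expected aggregation cost at most $\frac{k}{k-2}$ times the optimum, on every input. Thus $O(1/\epsilon)$ dimensions recover a $(1+\epsilon)$-optimal aggregate, although preserving even one distance takes $\Omega(1/\epsilon^2)$. The rate $1/k$ is optimal for the geometric median among all linear sketches and weighting rules, while nonconvex losses such as correntropy must pay $\Omega(1/\sqrt k)$. Under attacks of arbitrary magnitude, projection inflates the sharp squared-error bound of the geometric median by only $1+O(1/k)$. The proofs apply Gaussian integration by parts to the optimal value of the sketched problem.

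## 1 Introduction

In Federated Learning (FL), a server combines updates from many clients, some of which may be Byzantine. A standard defense returns the point that minimizes a sum of losses of its distances to the updates. Examples are the geometric median (GM) [2, 3], the Huber aggregator [4], and maximum correntropy aggregation [5]. As in Weiszfeld's algorithm [6], the minimizer is a weighted average whose weights decrease with distance.

Zuo et al. [1] proposed PDR, which finds these weights after a random projection and uses them to average the original vectors. They require the projection to embed the span of all updates. This takes $k\ge18(M+2\ln(2/\delta))/\epsilon^2$ dimensions and inflates their error bound by $\frac{1+\epsilon}{1-\epsilon}$, with failure probability $\delta$. The price of projection is therefore of order $\sqrt{M/k}$, and there is no guarantee for $k\le18M$.

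The closest bounds without $M$ come from clustering. Makarychev, Makarychev and Razenshteyn [7] and Charikar and Waingarten [8] show that $O(\epsilon^{-2}\log(1/\epsilon))$ dimensions preserve the optimal *value* of the GM problem. They do not analyze the lifted weights. Lifting coefficients from a projected problem is an older idea, analyzed under low-rank assumptions [9] or with dimension logarithmic in the number of points [10]. Recent Byzantine defenses also rely on Johnson–Lindenstrauss guarantees [11, 12]. Arguments that preserve distances or costs cannot beat $\epsilon^{-2}$, since the projected distance between two points already fluctuates by a relative amount of order $1/\sqrt k$.

In this paper, we ask how good the lifted point is *for the original aggregation problem*. There is reason for concern. When $k$ is small, distant updates can land next to the sketched median, and these receive the largest weights. We show that an exact averaging identity controls this effect. Regard the optimal sketched cost as a function of the projection matrix. Its Laplacian dominates the weighted residual of the lifted point in the original space, and its radial derivative equals the weighted residual in the sketch. Stein's identity [13] equates their expectations, up to the variance of the entries. Stein's identity has been combined with derivatives of M-estimators before, for risk estimation [14]. To our knowledge, this use of it is new.

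We prove three groups of results.

- **Approximation without embedding.** For convex losses, the expected cost ratio is at most $k/(k-2)$, whatever the number of clients and the model dimension. The result extends to multi-response regression.
- **Optimality and the role of convexity.** No linear sketch and weighting rule beats $1+\Omega(1/k)$ for GM. Among bounded reliability functions, the rate $O(1/k)$ is attainable exactly when the loss is convex.
- **Robustness and convergence.** Gaussian PDR+GM keeps the sharp worst-case squared-error bound of GM up to the factor $(k+29)/(k-2)$. No failure event is excluded, and $k$ does not depend on the number of rounds.

**Notation:** Vector norms are Euclidean. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For $A\succeq0$, we write $\|Y\|_A^2=\operatorname{tr}(Y^\top AY)$.

## 2 Methodology

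### 2.1 Problem Setup

**Clients and attacks:** Client $m\in\{1,\dots,M\}$ has a data weight $\pi_m>0$, with $\sum_m\pi_m=1$, and sends $g_m\in\mathbb R^p$. The clients split into an honest set $\mathcal H$ and a Byzantine set $\mathcal B$ of total weight $b<1/2$. Byzantine messages are arbitrary and may depend on the honest ones.

**Definition 2.1 (Reweighting aggregator).** A *reliability function* is a continuous nonincreasing $\omega:(0,\infty)\to(0,\infty)$ for which $\rho(t)=\int_0^ts\,\omega(s)\,ds$ is finite. We set $\omega(0)=\omega(0^+)\in(0,\infty]$. The associated aggregator minimizes
$$C(v)=\sum_m\pi_m\,\rho(\|g_m-v\|),$$
whose minimum we denote by $C^*$.

The loss $\rho$ is convex exactly when $t\,\omega(t)$ is nondecreasing. Convex examples are GM, with $\omega(t)=1/t$, and the Huber or smoothed Weiszfeld rule, with $\omega(t)=1/\max\{t,\tau\}$. Correntropy with fixed bandwidth, $\omega(t)=e^{-t^2/2\tau^2}$, is nonconvex.

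Since $\omega$ is nonincreasing, $\rho(\sqrt{\cdot})$ is concave. This gives the classical reweighting inequality and a growth bound:
$$\rho(s)\le\rho(t)+\tfrac12\omega(t)(s^2-t^2)\quad(t>0),\qquad \rho(ct)\le c^2\rho(t)\quad(c\ge1).\tag{1}$$

### 2.2 Algorithm

We study PDR with a Gaussian matrix and $k\ge3$. After receiving the messages, the server performs three steps.

1. Draw $P\in\mathbb R^{k\times p}$ with independent $\mathcal N(0,\frac1{k-2})$ entries.
2. Find a minimizer $z$ of $\tilde C(z)=\sum_m\pi_m\rho(\|Pg_m-z\|)$.
3. Return $\hat g=\sum_m\tilde\alpha_mg_m$, where $\tilde\alpha_m\propto\pi_m\,\omega(\|Pg_m-z\|)$ and $\sum_m\tilde\alpha_m=1$.

If $\omega(0)=\infty$ and $z=Pg_m$, the output is $g_m$. This is almost surely unambiguous. For GM, the variance of the entries does not affect the output.

**Remark 2.2 (Choice of the projection).** The sparse sign matrices of [1] admit no such guarantee in expectation. Take GM on $e_1,-e_1,\ell e_2$, with weight $1/\ell$ on the last message and equal weights on the others. With a positive probability independent of $\ell$, we have $Pe_2=0$ and $Pe_1\ne0$. Then $\hat g=\ell e_2$ has cost at least $\ell-1$, whereas $C^*\le2$.

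## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1 (Fresh projection).** In each round, $P$ is independent of the past and of that round's messages.

This assumption is in force throughout, so the single-round results treat the messages as fixed. The next one is used only in Corollary 3.9.

**Assumption 3.2 (Smoothness and dispersion).** The training loss $F$ is $L$-smooth with infimum $F^*>-\infty$. Given the history up to the model $w^t$, honest messages satisfy $\mathbb E\|g_m^t-\nabla F(w^t)\|^2\le\sigma^2+\kappa^2$.

The last condition holds for unbiased local gradients with variance at most $\sigma^2$ and heterogeneity at most $\kappa^2$, as in [1].

### 3.2 Approximation Analysis

**Theorem 3.3.** Let $\rho$ be convex and $k\ge3$. For all $M$, $p$, data weights and messages,
$$\mathbb E\,C(\hat g)\ \le\ \mathbb E\min_z\tilde C(z)\ \le\ \frac{k}{k-2}\,C^*.$$
For GM, the factor improves to $\sqrt{k/(k-2)}$.

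*Proof.* See Appendix A.

For GM, Markov's inequality gives $C(\hat g)\le(1+\epsilon)C^*$ with probability at least $1-\frac1{(k-2)\epsilon}$. Keeping the best of several independent runs reduces the failure probability geometrically.

The same phenomenon occurs in regression. Give client $m$ a known feature vector $a_m\in\mathbb R^n$, with the $a_m$ spanning $\mathbb R^n$, and let
$$C(X)=\sum_m\pi_m\rho(\|g_m-Xa_m\|),\qquad\tilde C(Z)=\sum_m\pi_m\rho(\|Pg_m-Za_m\|).$$
Let $Z\in\mathbb R^{k\times n}$ minimize $\tilde C$. Its lift is a single weighted least-squares fit,
$$\hat X=\arg\min_{X\in\mathbb R^{p\times n}}\sum_m\pi_m\,\omega(\|Pg_m-Za_m\|)\,\|g_m-Xa_m\|^2,$$
where infinite weights are read as equality constraints. Aggregation is the case $n=1$, $a_m=1$.

**Theorem 3.4.** Suppose $t^{1-\gamma}\omega(t)$ is nondecreasing for some $\gamma\in[0,1]$. Put $\theta=\min\{n+1,(1-\gamma)/\gamma\}$, with $1/0=\infty$. Let $k>\theta$, and let $P$ have independent $\mathcal N(0,\frac1{k-\theta})$ entries. Assume that $Z$ is almost surely unique, which is automatic if $\gamma>0$. Then
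$$\mathbb E\,C(\hat X)\ \le\ \mathbb E\min_Z\tilde C(Z)\ \le\ \frac{k}{k-\theta}\,\min_XC(X).$$

*Proof.* See Appendix A.

For lower bounds we allow any *scheme*. This is a random $k\times p$ matrix $P$ of any law, independent of the messages, with a possibly randomized rule mapping $(P,\pi,Pg_1,\dots,Pg_M)$ to convex weights $\tilde\alpha$. Its output is $\hat g=\sum_m\tilde\alpha_mg_m$.

**Theorem 3.5.** For every $k\ge1$ and all sufficiently large $p$, every scheme has the following limitations.

1. For GM, some input with three clients has $\mathbb E\,C(\hat g)\ge(1+c/k)\,C^*>0$, where $c>0$ is absolute.
2. If $\omega$ is bounded and $\rho$ is not convex, some input with four clients has $\mathbb E\,C(\hat g)\ge(1+c_\omega/\sqrt k)\,C^*>0$, where $c_\omega>0$ depends only on $\omega$.

*Proof.* See Appendix B.

**Remark 3.6 (Consequences).**

- **Optimal dimension:** Weights for a $(1+\epsilon)$-approximate GM, in expectation, require $k=\Theta(1/\epsilon)$. Gaussian PDR attains this.
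- **Role of convexity:** A bounded reliability function admits a scheme with worst-case ratio $1+O(1/k)$ if and only if its loss is convex.
- **Power losses:** For $\rho(t)=t^q$ with $1<q\le2$, we have $\theta\le\frac{2-q}{q-1}$. So $O_q(1/\epsilon)$ random combinations of the responses yield near-optimal weights, for any numbers of samples, features and responses.

### 3.3 Convergence Analysis

A cost ratio does not imply robustness, because attackers can make $C^*$ arbitrarily large. Fix any reference point $o\in\mathbb R^p$ and put
$$r=\frac1{1-b}\sum_{m\in\mathcal H}\pi_m\|g_m-o\|,\qquad c_b=\frac{2(1-b)}{1-2b}.$$
It is well known that an exact GM lies within distance $c_br$ of $o$ (see [3, 15]). The constant is sharp. To see this, place weight slightly above $1/2$, including all attackers, at one point and the rest at $o$.

**Theorem 3.7.** For GM, every $k\ge3$, and arbitrary Byzantine messages,
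$$\mathbb E\|\hat g-o\|^2\le\frac{k+29}{k-2}\,(c_br)^2.$$

*Proof.* See Appendix C.

**Remark 3.8.** The algorithm uses no clipping or smoothing and does not know $b$. The expectation includes the projections under which a huge malicious update becomes the sketched median.

**Corollary 3.9.** Under Assumption 3.2, run $w^{t+1}=w^t-\hat g^t/L$ with GM and $k\ge3$. Let $\Psi=\frac{k+29}{k-2}c_b^2(\sigma^2+\kappa^2)$. Then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2L(F(w^0)-F^*)}T+\Psi.$$
If $F$ is also $\mu$-strongly convex, then
$$\mathbb EF(w^T)-F^*\le(1-\mu/L)^T(F(w^0)-F^*)+\frac{\Psi}{2\mu}.$$

*Proof.* See Appendix D.

### 3.4 Time Complexity Analysis

Projection costs $O(Mpk)$, lifting costs $O(Mp)$, and the remaining problem does not involve $p$. The work in the model dimension is thus $O(Mp/\epsilon)$. A sign matrix of constant density, with the dimension prescribed in [1], needs $\Omega(M^2p/\epsilon^2)$ operations by direct multiplication.

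With unrestricted access to the vectors, a GM can already be approximated in nearly linear time [16], and we do not improve that bound. Our saving is in access to the updates. The server needs $O(1/\epsilon)$ nonadaptive scalars per client and one weighted average, whereas [3] uses one weighted average per Weiszfeld iteration.

## 4 Numerical Comparison

We report no training experiments. The table evaluates the bounds at $M=50$, the setting of [1].

| $k$ | Error inflation in [1] | Error inflation, Theorem 3.7 | GM cost ratio, Theorem 3.3 |
|---|---|---|---|
| 32 | no guarantee | $\le2.04$ | $\le1.033$ |
| 1024 | $>31$ | $\le1.031$ | $\le1.001$ |
| 4096 | $>2.76$ | $\le1.008$ | $\le1.0003$ |

Each inflation factor multiplies its own unprojected bound. The bound in [1] is stated for $(b,c)$-robust rules. GM is not such a rule, because it differs from the mean at $b=0$, and our error floor likewise does not vanish at $b=0$.

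## 5 Conclusion

Convex reweighting aggregators do not need their sketches to preserve distances. Their lifted weights lose $O(1/k)$ for any number of clients, this rate is optimal for GM, and convexity cannot be dropped. Our upper bounds hold in expectation and assume a fresh Gaussian matrix and an exact solution of the small problem. They do not cover Krum or Bulyan. We have not determined the best constants, or whether the term $n+1$ in Theorem 3.4 can be reduced.

## A Proofs of Theorems 3.3 and 3.4

The following lemma says that re-optimizing the sketched problem removes at most $\theta$ of the $k$ directions of curvature.

**Lemma A.1.** Let $c_m>0$ and $A_m=I_k-U_m$, where $U_m\succeq0$ and $\operatorname{tr}U_m\le1-\gamma$. For all scalars $x_m$ and all $Z_1,\dots,Z_k\in\mathbb R^{k\times n}$,
$$\sum_{i=1}^k\sum_mc_m\|x_me_i-Z_ia_m\|_{A_m}^2\ \ge\ (k-\theta)\min_{\beta\in\mathbb R^n}\sum_mc_m(x_m-\beta^\top a_m)^2.$$

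*Proof.* Replace $x_m$ by its least-squares residual, absorbing $e_i\beta^\top$ into $Z_i$. If all residuals vanish, the claim is trivial. Otherwise, rescale and change basis in $\mathbb R^n$ so that the vectors $v_m=(x_m,a_m)$ satisfy $\sum_mc_mv_mv_m^\top=I_{n+1}$. The minimum on the right is now $1$. Set
$$N=\sum_mc_m\,v_mv_m^\top\otimes U_m.$$
Then $0\preceq N\preceq(1-\gamma)I$ and $\operatorname{tr}N\le n+1$.

Let the $i$-th column of $\Xi\in\mathbb R^{(n+1)k\times k}$ consist of $e_i$ stacked above the columns of $-Z_i$. The left side equals $\operatorname{tr}\Xi^\top(I-N)\Xi$. The top block of $\Xi$ is $I_k$, so $\Xi^\top\Xi\succeq I_k$. Hence $\Xi\Xi^\top\succeq\Pi$, where $\Pi$ is the rank-$k$ orthogonal projector onto the range of $\Xi$. Therefore
$$\operatorname{tr}\Xi^\top(I-N)\Xi\ge\operatorname{tr}(I-N)\Pi\ge k-(n+1).$$

If $\gamma>0$, then $(I-N)^{-1}\preceq I+N/\gamma$. Let $E$ have top block $I_k$ and zeros elsewhere. Completing the square gives
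$$\operatorname{tr}\Xi^\top(I-N)\Xi\ge2\operatorname{tr}E^\top\Xi-\operatorname{tr}E^\top(I-N)^{-1}E\ge k-\frac1\gamma\sum_mc_mx_m^2\operatorname{tr}U_m\ge k-\frac{1-\gamma}\gamma.\qquad\square$$

### Proof of Theorem 3.4

**Step 1: Smoothing.** Fix a smooth probability density $\varphi$ supported in $[-1,1]$. For $0<\nu\le1$, set
$$\bar\rho(s)=\int\rho(e^{\nu v}s)\varphi(v)\,dv,\qquad\bar\omega(s)=\frac{\bar\rho'(s)}s=\int e^{2\nu v}\omega(e^{\nu v}s)\varphi(v)\,dv.$$
These functions are smooth on $(0,\infty)$. The two monotonicity conditions on $\omega$ pass to $\bar\omega$, so $0\le-s\bar\omega'(s)/\bar\omega(s)\le1-\gamma$.

Define $\rho_\nu(t)=\bar\rho(\sqrt{t^2+\nu^2})$ and $\omega_\nu(t)=\bar\omega(\sqrt{t^2+\nu^2})$. This pair satisfies the first inequality of (1), including at $t=0$. The smooth function $y\mapsto\rho_\nu(\|y\|)$ has gradient $\omega_\nu(\|y\|)y$ and Hessian $\omega_\nu(\|y\|)(I-U(y))$, where
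$$U(y)=-\frac{s\bar\omega'(s)}{\bar\omega(s)}\cdot\frac{yy^\top}{s^2},\qquad s=\sqrt{\|y\|^2+\nu^2}.$$
Thus $U(y)\succeq0$ and $\operatorname{tr}U(y)\le1-\gamma$. The Hessian is positive definite because $\|y\|<s$.

Let $C_\nu$ and $\tilde C_\nu$ be the costs built from $\rho_\nu$, and put $\Phi_\nu(P)=\min_Z\tilde C_\nu(Z)$. The minimizer $Z_\nu(P)$ is unique, and it is smooth by the implicit function theorem. Write
$$y_m=Pg_m-Z_\nu a_m,\qquad c_m=\pi_m\omega_\nu(\|y_m\|),\qquad A_m=I-U(y_m).$$
Let $\hat X_\nu$ be the least-squares fit with weights $c_m$, and let $Q=\sum_mc_m\|g_m-\hat X_\nu a_m\|^2$.

**Step 2: Derivatives of the optimal value.** Stationarity reads $\sum_mc_my_ma_m^\top=0$. Consequently,
$$\nabla\Phi_\nu=\sum_mc_my_mg_m^\top,\qquad\langle P,\nabla\Phi_\nu\rangle=\sum_mc_m\|y_m\|^2.\tag{2}$$
Put $Z^{ij}=\partial Z_\nu/\partial P_{ij}$. Differentiating stationarity gives $\sum_mc_mA_m(g_{mj}e_i-Z^{ij}a_m)a_m^\top=0$. Hence
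$$\frac{\partial^2\Phi_\nu}{\partial P_{ij}^2}=\sum_mc_mg_{mj}\,e_i^\top A_m(g_{mj}e_i-Z^{ij}a_m)=\sum_mc_m\|g_{mj}e_i-Z^{ij}a_m\|_{A_m}^2.$$
Apply Lemma A.1 for each coordinate $j$ and sum over $j$. This yields
$$\Delta\Phi_\nu\ge(k-\theta)\,Q.\tag{3}$$

**Step 3: Integration by parts.** The function $\Phi_\nu$ is convex, nonnegative, and of at most quadratic growth. Its gradient therefore grows at most linearly. Its pure second derivatives are nonnegative, so one-dimensional integration by parts and Tonelli's theorem give
$$\frac1{k-\theta}\,\mathbb E\Delta\Phi_\nu=\mathbb E\langle P,\nabla\Phi_\nu\rangle<\infty.$$
By (2) and (3), $\mathbb EQ\le\mathbb E\sum_mc_m\|y_m\|^2$. By (1),
$$C_\nu(\hat X_\nu)\le\Phi_\nu+\tfrac12\Big(Q-\sum_mc_m\|y_m\|^2\Big).$$
Taking expectations, we obtain
$$\mathbb E\,C_\nu(\hat X_\nu)\le\mathbb E\,\Phi_\nu.\tag{4}$$

**Step 4: Removing the smoothing.** As $\nu\to0$, $\rho_\nu\to\rho$ locally uniformly. Convexity and uniqueness give $Z_\nu\to Z$ almost surely. Each $c_m$ then tends to $\pi_m\omega(\|Pg_m-Za_m\|)\in(0,\infty]$.

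Let $\mathcal I$ be the set of indices with infinite limit. The constraints $Xa_m=g_m$ for $m\in\mathcal I$ are almost surely consistent. Indeed, for each inconsistent index set, fix coefficients on it with $\sum\beta_ma_m=0$ and $\sum\beta_mg_m\ne0$. If the sketched residuals vanish on that set, then $P\sum\beta_mg_m=0$. This is a null event, and there are finitely many index sets.

Comparing the weighted objective at $\hat X_\nu$ with its value at $\hat X$ shows that $\hat X_\nu$ stays bounded. It also shows that every limit point satisfies the constraints and minimizes the remaining terms. That minimizer is unique, so $\hat X_\nu\to\hat X$ almost surely. Fatou's lemma on the left of (4) and dominated convergence on the right prove the first inequality of the theorem.

Finally, let $X^*$ minimize $C$. Use $PX^*$ as a candidate in the sketch, and apply Jensen's inequality to $\rho(\sqrt\cdot)$:
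$$\mathbb E\min_Z\tilde C(Z)\le\sum_m\pi_m\,\rho\Big(\sqrt{\tfrac k{k-\theta}}\,\|g_m-X^*a_m\|\Big).\tag{5}$$
The growth bound in (1) finishes the proof. $\square$

### Proof of Theorem 3.3

Take $n=1$, $a_m=1$ and $\gamma=0$, so that $\theta=2$. Inequality (5) needs no uniqueness and gives both stated factors. It remains to show $\mathbb E\,C(\hat g)\le\mathbb E\min\tilde C$.

If the messages are not collinear, then almost surely neither are their sketches. Every line then misses some $Pg_m$, and the distance to that point is strictly convex along the line. Since $\rho$ is convex and strictly increasing, $\tilde C$ is strictly convex, and Theorem 3.4 applies.

Suppose instead that $g_m=g_0+x_me$ with $\|e\|=1$. Put $c=\|Pe\|$ and $\phi(c)=\min_u\sum_m\pi_m\rho(|cx_m-u|)$, so that $\phi(c)=\min\tilde C$. The function $\phi$ is convex and nondecreasing.

For any minimizer $z$ we have $P\hat g=z$, by stationarity or by the convention for infinite weights. Thus $\|g_m-\hat g\|=d_m/c$, where $d_m=\|Pg_m-z\|$. The differentiable function $c'\mapsto\sum_m\pi_m\rho(c'd_m/c)$ touches $\phi$ from above at $c$. So, at almost every $c$, we have $c\phi'(c)=\sum_{d_m>0}\pi_m\omega(d_m)d_m^2$. By (1) and the monotonicity of $c\phi'(c)$,
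$$C(\hat g)\le\phi(c)+\tfrac12(c^{-2}-1)\,c\phi'(c)\le\phi(c)+\tfrac12(c^{-2}-1)\,\phi'_+(1).$$
The last term has mean zero, because $\mathbb Ec^{-2}=(k-2)\,\mathbb E[1/\chi_k^2]=1$. $\square$

## B Proof of Theorem 3.5

**Reduction to two instances.** Fix points $v_m\in\mathbb R^3$, data weights, and a diagonal matrix $D$ with entries in $\{0,\pm1\}$. On the input $((I+\delta D)v_m)_m$, let $f_\delta(\alpha)$ be the cost of the average with weights $\alpha$, and let $f_\delta^*$ be the optimal cost. Suppose that there are $a,c_1>0$ such that, for all small $\delta>0$ and all convex weights $\alpha$,
$$\max_\pm\ f_{\pm\delta}(\alpha)/f^*_{\pm\delta}\ge1+c_1\delta^a.\tag{6}$$
We show that every scheme then has expected ratio $1+\Omega(k^{-a/2})$ on some input.

Take $\delta=\delta_0/\sqrt k$. Draw a uniform sign and a $p\times3$ matrix $\Gamma$ with independent $\mathcal N(0,1/p)$ entries. Submit $g_m=\Gamma(I\pm\delta D)v_m$.

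Condition on $P$. We may assume that it has $k$ orthonormal rows, since this can only add information. The observations are functions of $P\Gamma(I\pm\delta D)$, whose $3k$ entries are independent centered Gaussians with variances $(1\pm\delta D_{jj})^2/p$. The two laws have Kullback–Leibler divergence $O(k\delta^2)$. For a small constant $\delta_0$, Pinsker's inequality bounds their total variation distance by $1/3$. Hence, with probability at least $1/3$, the ratio in (6) for the true sign is at least $1+c_1\delta^a$.

For any $\tau>0$ and large $p$, the singular values of $\Gamma$ lie in $[1-\tau,1+\tau]$ with probability at least $5/6$. By (1), applying $\Gamma$ then reduces the cost ratio by a factor of at most $(1+\tau)^2/(1-\tau)^2$. For small $\tau$, the actual ratio is therefore at least $1+c_1\delta^a/2$ with probability at least $1/6$. It is always at least $1$. Averaging yields a fixed input with expected ratio at least $1+c_1\delta^a/12$.

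**Part 1.** Use equal data weights, $v_1=2e_2$, $v_{2,3}=\pm\sqrt3e_1$, and $D=\operatorname{diag}(0,1,0)$. Put $h=2(1\pm\delta)$ and $s=\alpha_1h$, with $\delta\le1/2$. Evaluating the cost at $e_2$ gives $3f_{\pm\delta}^*\le h+3$, whereas
$$3f_{\pm\delta}(\alpha)\ge h-s+2\sqrt{3+s^2}.$$
The function $2\sqrt{3+s^2}-s-3$ is strongly convex on $[0,3]$, with minimum $0$ at $s=1$. Moreover,
$$\max_\pm|2\alpha_1(1\pm\delta)-1|=|2\alpha_1-1|+2\alpha_1\delta\ge\delta.$$
So (6) holds with $a=2$.

**Part 2.** Since $\rho$ is continuous and not convex, there are $0<u_0\le\ell$ with $\rho(\ell-u_0)+\rho(\ell+u_0)<2\rho(\ell)$. Let $v_{1,2}=\pm\ell e_1$. The minimizers of $\rho(\|x-v_1\|)+\rho(\|x-v_2\|)$ form a compact set of points $ue_1$ with $0<|u|\le\ell$.

Each of them satisfies $\omega(\ell-|u|)>\omega(\ell+|u|)$. Otherwise $\omega$ would be constant between these arguments, $\rho$ would be convex there, and $0$ would also be a minimizer. By compactness, we can fix $h>0$ so that the points
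$$v_3=\ell e_1+he_2,\qquad v_4=-\ell e_1+he_3$$
satisfy $\omega(\|v_3-x\|)\ne\omega(\|v_4-x\|)$ at every such minimizer $x$.

Give $v_1,v_2$ weight $(1-\beta)/2$ each and $v_3,v_4$ weight $\beta/2$ each, and let $D=\operatorname{diag}(0,1,-1)$. Let $x^\beta$ minimize the four-point cost at $\delta=0$. It lies in the convex hull of the points, so along some sequence $\beta\to0$ it converges to a two-point minimizer. The derivative at $\delta=0$ of the cost of the fixed point $x^\beta$ is
$$\frac{\beta h}2\Big[\omega(\|v_3-x^\beta\|)(h-x_2^\beta)-\omega(\|v_4-x^\beta\|)(h-x_3^\beta)\Big].$$
The bracket has a nonzero limit. Fix a $\beta$ for which it is nonzero.

The isometry $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$ exchanges the instances $\pm\delta$. Therefore $f_\delta^*=f_{-\delta}^*\le f_0^*-c_2\delta$ for some $c_2>0$ and all small $\delta>0$. On the other hand, $f_\delta(\alpha)$ is continuously differentiable in $(\delta,\alpha)$, because $\omega$ is bounded. So, uniformly in $\alpha$,
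$$\tfrac12\big(f_\delta(\alpha)+f_{-\delta}(\alpha)\big)=f_0(\alpha)+o(\delta)\ge f_0^*-o(\delta).$$
Thus (6) holds with $a=1$. $\square$

## C Proof of Theorem 3.7

Translate so that $o=0$, and rescale $P$ to have standard Gaussian entries. Put
$$\Lambda=c_br=\frac2{1-2b}\sum_{\mathcal H}\pi_m\|g_m\|.$$
The triangle inequality gives
$$C(v)-C(0)\ge(1-2b)\|v\|-2\sum_{\mathcal H}\pi_m\|g_m\|,\tag{7}$$
so every exact GM has norm at most $\Lambda$. For collinear messages, $\hat g$ is almost surely an exact GM. We may therefore assume that they are not collinear.

The plan is to integrate by parts against a modification of $\nabla\Phi_\nu$ in which the contributions of distant attackers cancel.

**Step 1: Setup.** Let $z$ minimize $\sum_m\pi_md_m$, where $d_m=\sqrt{\|Pg_m-z\|^2+\nu^2}$. Up to a constant factor, this is the smoothing of Appendix A. Set
$$c_m=\frac{\pi_m}{d_m},\quad\bar c=\sum_mc_m,\quad u_m=\frac{Pg_m-z}{d_m},\quad A_m=I-u_mu_m^\top,\quad\hat g_\nu=\sum_m\frac{c_m}{\bar c}g_m.$$
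Then $\operatorname{tr}A_m=k-1+\nu^2/d_m^2$. By Appendix A, $\hat g_\nu\to\hat g$ almost surely as $\nu\to0$. Also set
$$t_m=\|Pg_m\|,\quad u_m^0=\frac{Pg_m}{t_m},\quad q_m=\frac{\|g_m\|}{t_m},\quad R=\frac2{1-2b}\Big(\sum_{\mathcal H}\pi_mt_m+\nu\Big).$$
If $g_m=0$, take $u_m^0=0$ and $q_m=0$. Such an index contributes zero to each Byzantine error term below, and we omit it from those terms.

The function $R$ is $\Lambda$-Lipschitz in $P$. Comparison with $z=0$ gives $\sum_m\pi_md_m\le\sum_m\pi_mt_m+\nu$. Together with (7) applied in the sketch, this yields, in turn,
$$\|z\|+\nu\le R,\qquad|d_m-t_m|\le R,\qquad\sum_{\mathcal H}\pi_md_m\le\sum_{\mathcal H}\pi_mt_m+\nu+bR=\frac R2.\tag{8}$$
Normalizing $(Pg_m-z,\nu)$ and $(Pg_m,0)$ in $\mathbb R^{k+1}$ shows that $\|u_m-u_m^0\|\le2\min\{1,R/t_m\}$.

Let $\lambda_m=1$ on $\mathcal H$ and $\lambda_m=\min\{1,R/t_m\}$ on $\mathcal B$. Put $\bar\lambda_m=1-\lambda_m$. By (8), $\bar\lambda_m/d_m\le1/t_m$. Define the matrix-valued field
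$$V(P)=\sum_{\mathcal H}\pi_mu_mg_m^\top+\sum_{\mathcal B}\pi_m(2\lambda_m-1)(u_m-u_m^0)g_m^\top.$$

**Step 2: The divergence.** Let $W_j\in\mathbb R^{k\times k}$ be the Jacobian of $z$ with respect to column $j$ of $P$. Differentiating $\sum_m\pi_mu_m=0$ gives
$$\sum_mc_mA_m(g_{mj}I-W_j)=0.\tag{9}$$
Define $S=\sum_{j,m}c_m\|\lambda_mg_{mj}I-W_j\|_{A_m}^2$. Using (9) and then a difference of squares,
$$\begin{aligned}\sum_m\pi_m(2\lambda_m-1)\operatorname{div}(u_mg_m^\top)&=\sum_{j,m}c_m\big\langle(2\lambda_m-1)g_{mj}I-W_j,\ A_m(g_{mj}I-W_j)\big\rangle\\&=S-\sum_{\mathcal B}c_m\bar\lambda_m^2\|g_m\|^2\operatorname{tr}A_m.\end{aligned}$$
We also have, almost everywhere,
$$\operatorname{div}(u_m^0g_m^\top)=\frac{(k-1)\|g_m\|^2}{t_m},\qquad\|\nabla\lambda_m\|\le\frac{\Lambda+Rq_m}{t_m},\qquad\frac{\bar\lambda_m^2\nu^2\|g_m\|^2}{d_m^3}\le\nu q_m^2.$$
For $m\in\mathcal B$, introduce
$$K_m=(k-1)q_m^2,\qquad G_m=\frac{\bar\lambda_m^2t_m^2}{d_m}+(2\lambda_m-1)t_m,\qquad J_m=(1-2\lambda_m)\big(t_m-\langle u_m,Pg_m\rangle\big).$$
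The preceding formulas give
$$S\le\operatorname{div}V+\sum_{\mathcal B}\pi_m\big[K_mG_m+\nu q_m^2+4q_m(\Lambda+Rq_m)\big].\tag{10}$$
Directly from the definition of $V$,
$$\langle P,V\rangle\le\frac{1-2b}2R+\sum_{\mathcal B}\pi_mJ_m,\qquad\|V\|\le\frac{1-2b}2\Lambda+2\sum_{\mathcal B}\pi_mRq_m.\tag{11}$$

**Step 3: The contribution of one attacker.** Drop the index $m$. We claim that
$$G\le R,\qquad J\le R,\qquad J\le(R-G)/4.$$
If $t\le R$, then $G=t$ and $J\le0$, so the claim holds.

If $t>R$, put $\xi=(d-t+R)/d$, which lies in $[0,1]$ by (8). Then $R-G=(t-R)\xi\ge0$. The law of cosines and (8) give
$$0\le t-\langle u,Pg\rangle=\frac{\|z\|^2+\nu^2-(t-d)^2}{2d}\le\frac{(R-t+d)(R+t-d)}{2d}\le R\xi.$$
If $\lambda\ge1/2$, then $J\le0$. Otherwise $t>2R$ and $J\le(1-2\lambda)R\xi\le R$. In that case we also have
$$(1-2\lambda)R\xi=\lambda(1-2\lambda)t\xi\le t\xi/8\le(t-R)\xi/4.$$
This proves the claim, and hence
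$$J_m+K_mG_m\le K_mR+R\,\mathbf 1\{K_m<1/4\}.\tag{12}$$

**Step 4: Taking expectations.** For fixed $\nu$, we have $A_m\succeq(\nu^2/d_m^2)I$, so (9) bounds $W_j$ by a polynomial in $\|P\|$. The field $RV$ has polynomial growth and is locally absolutely continuous on almost every coordinate line. Its derivatives are bounded by a polynomial times $1+\sum_{g_m\ne0}1/t_m$, which is integrable. Stein's identity therefore applies:
$$\mathbb E[R\operatorname{div}V]=\mathbb E[R\langle P,V\rangle]-\mathbb E\langle\nabla R,V\rangle.$$
Combining this with (10)–(12), we obtain
$$\mathbb E[RS]\le\frac{1-2b}2(\mathbb ER^2+\Lambda^2)+\sum_{\mathcal B}\pi_m\,\mathbb E\Big[(k+3)R^2q_m^2+6\Lambda Rq_m+R^2\mathbf 1\{K_m<\tfrac14\}+\nu Rq_m^2\Big].$$

Split any $g_l$ into components parallel and orthogonal to $g_m$. Their sketches are independent, which shows that $\mathbb E[t_l^2q_m^2]\le\frac k{k-2}\|g_l\|^2$. By Minkowski's inequality, up to terms that vanish as $\nu\to0$,
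$$\mathbb ER^2\le k\Lambda^2,\qquad(\mathbb ER^4)^{1/2}\le(k+1)\Lambda^2,\qquad\mathbb E[R^2q_m^2]\le\frac k{k-2}\Lambda^2\le3\Lambda^2.$$
Up to such terms, the four summands in the bracket are bounded as follows.

- The first has mean at most $\frac{k(k+3)}{k-2}\Lambda^2\le(k+15)\Lambda^2$.
- The second has mean at most $6\sqrt3\,\Lambda^2\le11\Lambda^2$.
- For the third, $q_m^{-2}\sim\chi_k^2$, and Chernoff's bound gives $\Pr(K_m<1/4)\le\Pr(\chi_k^2>8k/3)\le e^{-k/3}$. By Cauchy–Schwarz, its mean is at most $(k+1)e^{-k/6}\Lambda^2\le3\Lambda^2$.
- The fourth has mean $O(\nu)$, by Cauchy–Schwarz and $\mathbb Eq_m^2=1/(k-2)$.

Consequently,
$$\limsup_{\nu\to0}\mathbb E[RS]\le\Big[\frac{1-2b}2(k+1)+b(k+29)\Big]\Lambda^2\le\frac{k+29}2\Lambda^2.\tag{13}$$

**Step 5: From $S$ to the output.** Fix $j$. Put $x_m=\lambda_mg_{mj}$, $\bar x=\sum_mc_mx_m/\bar c$, and $\hat A=\sum_mc_mA_m$. Let $W^\circ$ minimize $\mathcal Q(W)=\sum_mc_m\|x_mI-W\|_{A_m}^2$. Lemma A.1 with $n=1$ gives
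$$\mathcal Q(W_j)=\mathcal Q(W^\circ)+\|W_j-W^\circ\|_{\hat A}^2\ge(k-2)\sum_mc_m(x_m-\bar x)^2+\|W_j-W^\circ\|_{\hat A}^2.$$
By (9), $\hat A(W_j-W^\circ)=\sum_mc_m\bar\lambda_mg_{mj}A_m$. Write the trace of this matrix as $(k-1)\bar c\,\delta_j$. Cauchy–Schwarz against $I$, together with $\operatorname{tr}\hat A\le k\bar c$, yields
$$\|W_j-W^\circ\|_{\hat A}^2\ge\frac{(k-1)^2}k\bar c\,\delta_j^2\ge(k-2)\bar c\,\delta_j^2.$$
Thus $\mathcal Q(W_j)\ge(k-2)\sum_mc_m(x_m-g'_j)^2$, where $g'_j=\bar x+\delta_j$. Summing over $j$ and keeping only honest terms gives
$$S\ge(k-2)\sum_{\mathcal H}c_m\|g_m-g'\|^2,\qquad g'=\hat g_\nu+\sum_{\mathcal B}\frac{c_m}{\bar c}\,\frac{\bar\lambda_m\nu^2}{(k-1)d_m^2}\,g_m.$$
Since $\|g'-\hat g_\nu\|\le\nu\max_mq_m$, we have $g'\to\hat g$ almost surely.

Let $H(v)=\sum_{\mathcal H}\pi_m\|g_m-v\|$. By Cauchy–Schwarz and (8), $H(g')^2\le RS/(2(k-2))$. Fatou's lemma and (13) now give
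$$\mathbb E\,H(\hat g)^2\le\frac{k+29}{k-2}\cdot\frac{\Lambda^2}4.$$
Finally, the triangle inequality gives $(1-b)\|\hat g\|\le H(\hat g)+(1-2b)\Lambda/2$. Since $\frac12+\frac{1-2b}2=1-b$, Minkowski's inequality yields $\mathbb E\|\hat g\|^2\le\frac{k+29}{k-2}\Lambda^2$. $\square$

## D Proof of Corollary 3.9

Condition on the history and the messages of round $t$, and apply Theorem 3.7 with $o=\nabla F(w^t)$. Jensen's inequality and Assumption 3.2 give $\mathbb Er^2\le\sigma^2+\kappa^2$. Hence $\mathbb E\|\hat g^t-\nabla F(w^t)\|^2\le\Psi$.

With step size $1/L$, smoothness gives
$$F(w^{t+1})\le F(w^t)-\frac1{2L}\|\nabla F(w^t)\|^2+\frac1{2L}\|\hat g^t-\nabla F(w^t)\|^2.$$
Taking expectations and summing over $t$ proves the first bound. Under strong convexity, $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$, so
$$\mathbb EF(w^{t+1})-F^*\le(1-\mu/L)\big(\mathbb EF(w^t)-F^*\big)+\frac\Psi{2L}.$$
Iterating proves the second. $\square$
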